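# An Exchange Proof that Triplet-Based Species Tree Methods Tolerate Gene Tree Estimation Error Under a Molecular Clock

Claude

*Autonomous unpublished manuscript*

*Abstract.*—Roch and Warnow (2015) proved that a rooted species tree can be recovered from many loci of any fixed length, even one site. Their result assumes the multi-species coalescent, Jukes–Cantor evolution and a strict molecular clock. Each triplet gene tree is estimated from its own three sequences, by Hamming distance or maximum likelihood, and the estimates are combined by Rooted Triplet consensus or Topological MP-EST. We give a shorter proof of this result and of the general consistency theorem behind it. The proof exchanges two species and cancels whatever the exchange leaves unchanged. A single identity, comparing the probability of an alignment before and after the exchange, replaces the site pattern formulas, the coupling and the separate log-likelihood calculation of the original. We also show that the general theorem can fail if the error on a triplet may depend on the other species. [gene tree estimation error; molecular clock; multi-species coalescent; rooted triplets; statistical consistency]

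A summary method estimates gene trees and then combines them into a species tree. Under the multi-species coalescent, the most probable gene tree on any three species agrees with the species tree. Voting on triplets is therefore statistically consistent when the gene trees are known (Ewing et al. 2008; Degnan et al. 2009). A short locus, however, does not determine its gene tree, and the resulting gene tree estimation error (GTEE) does not shrink as loci are added.

Steel and Rodrigo (2008) obtained consistency under an exponential model of GTEE. Roch and Warnow (2015) treated error that arises from the sequences themselves. Their main result, which assumes a strict molecular clock, has a general form and a concrete form. The general form (their Theorem 1) says that triplet voting is consistent whenever each triplet is estimated symmetrically in the species names, and with some bias toward the true gene tree. The concrete form (their Corollary 1) says that Hamming distance and maximum likelihood have this bias under the Jukes–Cantor model, at every sequence length. We prove both, with the same numbering. Their Theorem 3, on long sequences without a clock, is a separate result and is not treated here.

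To reach the concrete form, Roch and Warnow compute two site pattern probabilities and determine the sign of their difference. They then couple the alignment to a symmetric one, which handles methods that follow the most frequent informative pattern. Finally, they compare log-likelihoods to place maximum likelihood among those methods.

All of this can be replaced by one observation. Suppose the gene tree is $ab|c$, and consider two alignments that differ by exchanging the sequences of $b$ and $c$. Then *the one in which $b$ is closer to $a$ is the more probable.* This follows at once from the fact that $a$ agrees with $b$ more often than with $c$. Read as a statement about data, the observation gives the bias. Read as a statement about trees, it shows that maximum likelihood leans in the same direction as Hamming distance. We need no formula for a site pattern probability, no coupling and no log-likelihood.

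Several ingredients come from earlier work. The division into shallow and deep coalescence is the one Roch and Warnow use for their Theorem 1; our proof of that theorem only dispenses with their computation of the topology probabilities. Comparing topologies at equal node heights is also their idea. Pairing an outcome with its transposition is classical in ranking and selection (Eaton 1967; Hollander et al. 1977), and List and Goodin (2001) give a related result for plurality voting. Agreement probabilities under a clock are used by Martyn and Steel (2012), among others. The three-leaf clock likelihood is studied in detail by Yang (2000), Chor et al. (2006) and Alonso and Álvarez (2026), and Zhu and Yang (2021) analyze the consistency and efficiency of methods for three species. The proofs below do not depend on the results of these papers.

## Recommendations

The guarantee covers triplets that are estimated separately, with ties treated symmetrically. It should not be assumed for triplets read off a tree estimated on all the species, since a bias toward the true gene tree is then insufficient (see the last subsection). Nor should it be carried over to data without a clock. In that setting, summary methods applied to unrooted maximum likelihood gene trees can be inconsistent at every fixed sequence length, already for two-state characters (Roch et al. 2019).

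## Theoretical Results

### True Gene Trees

*Species tree.*—Let $S$ be a rooted binary tree on $n\ge 3$ species. Its branches have positive lengths in coalescent units, and population sizes may differ between branches.

*Gene trees.*—We sample one lineage per species at each of $g$ independent loci. Each genealogy follows the multi-species coalescent (Rannala and Yang 2003): going back in time, each pair of lineages in a common population merges at rate 1 in coalescent units. The lineages of any subset of the species follow this same process.

Branch lengths of gene trees are measured in expected substitutions per site. Under the *strict molecular clock*, they are proportional to elapsed time. The constant of proportionality is positive and may be drawn for each locus from a fixed distribution, independently of the genealogy.

For a triplet of species $X=\{a,b,c\}$, the topology in which $a$ and $b$ are siblings is written $ab|c$. A *clock tree* on $X$ consists of a topology, a height $h_1$ for the sibling pair and a height $h_2$ for the root, with $0<h_1<h_2<\infty$.

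### Estimated Gene Trees and GTEE Model

*GTEE model.*—A GTEE model $\mathbf R$ assigns to each clock tree $G$ on a triplet a probability distribution on the three topologies. At each locus, the estimate for $X$ is drawn from $\mathbf R(G)$, where $G$ is the true gene tree restricted to $X$. Estimates are independent across loci, but different triplets at one locus may be dependent in any way.

The model is *equivariant* if permuting the leaf names of $G$ permutes the distribution of the estimate correspondingly. It is *triplet-faithful* if, for every $G$, the topology of $G$ is strictly more probable than each of the other two.

*The exchange.*—Let $\sigma$ exchange the names $b$ and $c$. It acts on trees and on alignments, and it interchanges $ab|c$ and $ac|b$. Consider an equivariant randomized rule whose input $z$ is a tree or an alignment and whose output is a topology. Its *margin* is

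$$m(z)=\mathbb P[\text{output } ab|c \mid z]-\mathbb P[\text{output } ac|b \mid z].$$

Equivariance gives $m(\sigma z)=-m(z)$, so $m$ integrates to zero against any finite $\sigma$-invariant measure. Hence, if a random input $Z$ has law $\nu+\kappa$ with $\nu$ invariant under $\sigma$, then

$$\mathbb E\,m(Z)=\int m\,d\kappa. \tag{1}$$

We use (1) once for gene trees and once for alignments. Each time it suffices to compare $ab|c$ with $ac|b$, because interchanging the names $a$ and $b$ gives the comparison with $bc|a$.

### Species Tree Reconstruction

A topology on $X$ is *dominant* if it occurs among the $g$ estimates strictly more often than each of the other two. A species tree method has the *triplet unanimity property* if it returns $S$ whenever $S|X$ is dominant for every $X$. The two methods of Roch and Warnow have this property, for the following reasons.

*Rooted Triplet consensus.*—This method (RT) chooses a most frequent topology for each triplet and returns the tree that displays them all, if there is one (Aho et al. 1981). It has the property because a rooted binary tree is determined by its triplets.

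*Topological MP-EST.*—This variant of the method of Liu et al. (2010) maximizes a pseudo-likelihood over rooted binary trees $T$, fitting an internal path length $\omega\geq 0$ separately for each triplet. Let $f_X(T)$ be the observed frequency of $T|X$. After the substitution $p=1-\frac23e^{-\omega}$, and up to a factor independent of $T$, the objective is

$$\prod_X\psi\big(f_X(T)\big)^g,\qquad \psi(f)=\sup_{1/3\le p<1}p^f\Big(\frac{1-p}{2}\Big)^{1-f}.$$

The supremum is reached or approached at $p=\max(f,1/3)$. Thus $\psi$ is constant on $[0,1/3]$. It is strictly increasing on $[1/3,1]$, since $(\log\psi)'(f)=\log\frac{2f}{1-f}>0$ in the interior. A dominant topology has frequency above $1/3$, so it alone maximizes its factor. If every $S|X$ is dominant, $S$ is therefore the unique maximizer.

### Consistency under Gene Tree Error

**Theorem 1** (Consistency under triplet unanimity). *Assume the multi-species coalescent with a strict molecular clock. Let each triplet be estimated according to an equivariant, triplet-faithful GTEE model, as defined above. Then any method with the triplet unanimity property returns $S$ with probability tending to 1 as $g\to\infty$.*

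*Proof.* Suppose $S|X=ab|c$, and let $G$ be the gene tree on $X$ at one locus. Let $C$ be the event that the lineages of $a$ and $b$ merge before reaching the population ancestral to all of $X$. This event has positive probability.

Outside $C$, three separate lineages enter that population. By the clock they have equal lengths at that moment, and afterward the coalescent treats them alike. The part of the law of $G$ coming from the complement of $C$ is therefore $\sigma$-invariant. On $C$, the topology of $G$ is $ab|c$, so $m(G)>0$ by faithfulness. Now (1) gives

$$\mathbb P[\text{estimate is } ab|c]-\mathbb P[\text{estimate is } ac|b]=\mathbb E\big[m(G)\mathbf 1_C\big]>0.$$

Thus $S|X$ is the unique most probable estimate. By the law of large numbers, with probability tending to 1 it is dominant for all of the finitely many $X$. ∎

### Triplet-Faithful Methods

Now let $\ell\ge1$ sites evolve independently on each gene tree under the model of Jukes and Cantor (1969). This model is unchanged by renaming nucleotides. Two leaves joined by a path of length $t$ agree at a site with probability $\frac14+\frac34e^{-4t/3}$, which strictly decreases in $t$.

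For an alignment $x$ on $X$, let $P_G(x)>0$ be its probability on the clock tree $G$. Let $d_{ab}(x)$ be the Hamming distance between the sequences of $a$ and $b$, and similarly for the other pairs.

**Lemma 1** (Exchange identity). *If the clock tree $G$ has topology $ab|c$, there is $r=r(G)>1$ such that every alignment $x$ satisfies*

$$P_G(x)=r^{\,d_{ac}(x)-d_{ab}(x)}\,P_G(\sigma x). \tag{2}$$

*Proof.* Probabilities multiply over sites and distances add, so it is enough to treat one site. Use $a,b,c$ also for the nucleotides at that site, and put

$$u=\mathbb P[a=b\ne c],\qquad v=\mathbb P[a=c\ne b].$$

Adding $\mathbb P[a=b=c]$ to both shows that

$$u-v=\mathbb P[a=b]-\mathbb P[a=c]>0, \tag{3}$$

since $a$ is closer to $b$ than to $c$ in $G$. Set $r=u/v$.

Each of the events defining $u$ and $v$ consists of 12 equally likely columns, and $\sigma$ interchanges the two events. This proves (2) when exactly one of $b,c$ agrees with $a$. In every other column the exponent is zero, and $\sigma$ at most renames nucleotides. ∎

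An equivariant estimator on alignments induces an equivariant GTEE model, because the three sequences depend only on the gene tree restricted to $X$. Call such an estimator *distance-respecting* if its margin is nonnegative on the set

$$A=\{x: d_{ab}(x)<d_{ac}(x)\}$$

and positive at some point of $A$.

**Theorem 2** (Respecting distances implies faithfulness). *Under the Jukes–Cantor model with a strict molecular clock, a distance-respecting estimator is triplet-faithful.*

*Proof.* Let $G$ have topology $ab|c$. The measure $\nu(x)=\min\{P_G(x),P_G(\sigma x)\}$ is $\sigma$-invariant. By (2), the remainder $\kappa=P_G-\nu$ is positive on $A$ and zero elsewhere. By (1), the expected margin is $\sum_{x\in A}m(x)\kappa(x)>0$. ∎

Both estimators below score the three topologies and choose uniformly among those with the highest score. Both are equivariant. To show that they are distance-respecting, we check two things:

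1. On $A$, the score of $ab|c$ is at least that of $ac|b$.
2. The topology $ab|c$ is the only winner on $x^*\in A$, the alignment in which $a$ and $b$ have adenine at every site and $c$ has cytosine.

*Basic distance method.*—The score of $ab|c$ is $-d_{ab}(x)$. This is UPGMA on three leaves with Hamming distances, and both conditions are immediate.

*Maximum likelihood.*—The score of a topology is the supremum of $P_G(x)$ over clock trees $G$ with that topology. As $G$ ranges over the trees with topology $ab|c$, the tree $\sigma G$ ranges over those with topology $ac|b$. When $d_{ab}(x)\le d_{ac}(x)$, identity (2) gives

$$P_{\sigma G}(x)=P_G(\sigma x)\le P_G(x). \tag{4}$$

Taking suprema proves the first condition.

For the second, note that $P_G(x^*)=(\mathbb P[a=b\ne c]/12)^\ell$. On $ab|c$, the probability $\mathbb P[a=b\ne c]$ tends to $3/4$ as $h_1\to0$ and $h_2\to\infty$. On either other topology it is below $1/2$, because by (3) the disjoint event that only the siblings agree is more likely. So $ab|c$ alone wins on $x^*$.

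Theorems 1 and 2 now give the main result.

**Corollary 1.** *Assume the multi-species coalescent, a strict molecular clock and Jukes–Cantor evolution, and fix any sequence length $\ell\ge1$. Estimate each triplet gene tree from its three sequences by UPGMA on Hamming distances or by clock-constrained maximum likelihood, breaking ties uniformly. Both estimators are triplet-faithful. With either one, RT and Topological MP-EST return $S$ with probability tending to 1 as $g\to\infty$.*

One may instead break likelihood ties in favor of the most frequent informative pattern, that is, in favor of the closest pair. By (4), a closest pair always has the highest likelihood score. This version is therefore the basic distance method, and it is covered as well.

### The Role of the Assumptions

The proof of the main result is complete. The following three remarks concern its scope.

*Other substitution models.*—For the basic distance method, Corollary 1 holds under any fixed stationary, irreducible, time-reversible substitution model, still assuming the clock. Record at each site only which leaves agree. Of the five possible patterns, $\sigma$ fixes three and interchanges the two that define $u$ and $v$. Identity (2) and the proof of Theorem 2 thus apply to sequences of patterns, provided that (3) holds.

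For rate matrix $Q$ and stationary law $\pi$, the agreement probability at distance $t$ is $\sum_i\pi_i(e^{tQ})_{ii}$. Reversibility makes $Q$ similar to a symmetric matrix by a diagonal change of basis. The spectral theorem then writes this probability as $\sum_k w_ke^{-\lambda_kt}$, with all $w_k>0$, all $\lambda_k\ge0$ and some $\lambda_k>0$. It is strictly decreasing, which gives (3).

*Site plurality with arbitrary ties.*—Let $i,j,k$ count the sites at which only $a,b$ agree, only $a,c$ agree and only $b,c$ agree, respectively. A *site plurality* estimator selects the pair with the largest count whenever that count is strictly largest. Roch and Warnow's intermediate Theorem 2 states that such estimators are triplet-faithful. Since $i-j=d_{ac}-d_{ab}$, uniform choice among the largest counts is the basic distance method. Their statement also follows from (1) and (2) for every other equivariant treatment of ties, as we now check.

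Let $G$ have topology $ab|c$. The set $A$ is $\{i>j\}$. On it, $m=1$ if $i>k$, $m=0$ if $i<k$, and $m\ge-1$ if $i=k$. The clock gives $\mathbb P[b=c\ne a]=v$. By (2), the alignments with counts $(i,j,k)$ therefore have $\kappa$-mass

$$c_{i+j+k}\,\frac{r^i-r^j}{i!\,j!\,k!},$$

where $c_{i+j+k}>0$ depends on the counts only through their sum. Match each class $(i,j,i)$ in $A$ with the class $(i+1,j,i-1)$, on which $m=1$. The ratio of the second mass to the first is

$$\frac{i}{i+1}\left(1+\frac{r^{i-j}}{1+r+\dots+r^{i-j-1}}\right)>\frac{i}{i+1}\left(1+\frac1{i-j}\right)\ge1.$$

The matching is injective, and the unmatched class $(1,0,0)$ contributes positively. Hence the expected margin is positive.

*Errors that depend on the whole gene tree.*—Our GTEE model lets the estimate on $X$ depend only on the gene tree restricted to $X$. The notation of Roch and Warnow permits dependence on the whole gene tree, but the symmetry step in their proof needs the same restriction. Without it, Theorem 1 is false.

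Take $S=((a,b),(c,d))$. Choose population sizes so that the branches above $(a,b)$ and $(c,d)$ have coalescent lengths $\varepsilon$ and $1/\varepsilon$. As $\varepsilon\to0$, each of the gene trees

$$((a,b),(c,d)),\qquad ((a,(c,d)),b),\qquad ((b,(c,d)),a)$$

has probability tending to $1/3$. Let the estimator report every caterpillar correctly. On a balanced gene tree, let it report the truth with probability $1/2$, and otherwise a uniformly random rooted binary topology.

This rule is equivariant, and it gets every triplet of every gene tree right with probability at least $2/3$. Yet on $\{a,b,c\}$ the probability of reporting $ab|c$ tends to $\frac13\cdot\frac23=\frac{4}{18}$, while that of reporting $ac|b$ tends to $\frac13+\frac13\cdot\frac16=\frac7{18}$. For small $\varepsilon$, RT is therefore inconsistent.

## References

Aho A.V., Sagiv Y., Szymanski T.G., Ullman J.D. 1981. Inferring a tree from lowest common ancestors with an application to the optimization of relational expressions. SIAM J. Comput. 10:405–421.

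Alonso M.E., Álvarez E. 2026. A computation of maximum likelihood for 4-states-triplets under Jukes-Cantor and MC. arXiv:2601.15517.

Chor B., Hendy M.D., Snir S. 2006. Maximum likelihood Jukes-Cantor triplets: analytic solutions. Mol. Biol. Evol. 23:626–632.

Degnan J.H., DeGiorgio M., Bryant D., Rosenberg N.A. 2009. Properties of consensus methods for inferring species trees from gene trees. Syst. Biol. 58:35–54.

Eaton M.L. 1967. Some optimum properties of ranking procedures. Ann. Math. Stat. 38:124–137.

Ewing G.B., Ebersberger I., Schmidt H.A., von Haeseler A. 2008. Rooted triple consensus and anomalous gene trees. BMC Evol. Biol. 8:118.

Hollander M., Proschan F., Sethuraman J. 1977. Functions decreasing in transposition and their applications in ranking problems. Ann. Stat. 5:722–733.

Jukes T.H., Cantor C.R. 1969. Evolution of protein molecules. In: Munro H.N., editor. Mammalian protein metabolism. New York: Academic Press. p. 21–132.

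List C., Goodin R.E. 2001. Epistemic democracy: generalizing the Condorcet jury theorem. J. Polit. Philos. 9:277–306.

Liu L., Yu L., Edwards S.V. 2010. A maximum pseudo-likelihood approach for estimating species trees under the coalescent model. BMC Evol. Biol. 10:302.

Martyn I., Steel M. 2012. The impact and interplay of long and short branches on phylogenetic information content. J. Theor. Biol. 314:157–163.

Rannala B., Yang Z. 2003. Bayes estimation of species divergence times and ancestral population sizes using DNA sequences from multiple loci. Genetics 164:1645–1656.

Roch S., Nute M., Warnow T. 2019. Long-branch attraction in species tree estimation: inconsistency of partitioned likelihood and topology-based summary methods. Syst. Biol. 68:281–297.

Roch S., Warnow T. 2015. On the robustness to gene tree estimation error (or lack thereof) of coalescent-based species tree methods. Syst. Biol. 64:663–676.

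Steel M., Rodrigo A. 2008. Maximum likelihood supertrees. Syst. Biol. 57:243–250.

Yang Z. 2000. Complexity of the simplest phylogenetic estimation problem. Proc. R. Soc. Lond. B 267:109–116.

Zhu T., Yang Z. 2021. Complexity of the simplest species tree problem. Mol. Biol. Evol. 38:3993–4009.
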